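# Nearly Horizon-Free PAC Reinforcement Learning for Unknown Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that knows the transitions of a deterministic episodic Markov decision process (MDP) can try every reachable state-action-stage triplet in $k$ episodes, where $k$ is the value of a minimum flow. No agent can do so in fewer. For unknown transitions, the standard guarantee is the number of triplets, which can be as large as $kH$ for horizon $H$. We give a deterministic algorithm that learns the transitions of any such MDP exactly in $k+\frac13k^3\ln H$ episodes, even though they may change arbitrarily between stages. A polynomial-time variant needs $k+k^4\ln H$ episodes. A polynomial loss is unavoidable: every probably approximately correct (PAC) algorithm needs $\Omega(k^{1.16})$ episodes on some instance with $H\le k^2$. We also show that no bound of our form holds for general acyclic MDPs or for stochastic transitions. The algorithm uses pessimistic planning to cross the minimum cuts of the graph discovered so far.

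## 1 Introduction

In PAC reinforcement learning (RL) [2], an agent interacts with an MDP until it can return a policy that is $\epsilon$-optimal with probability $1-\delta$. The instance-dependent theory of this problem asks how many episodes a given MDP requires. The answer depends on how many samples each action needs and on how hard it is to reach the states where they must be collected.

Tirinzoni, Al-Marjani and Kaufmann [1] showed that, in deterministic episodic MDPs, the second difficulty is measured by a *minimum flow*. If each triplet $e$ needs $c(e)$ samples, the cost is the least number $\varphi^\star(c)$ of trajectories that supply them. Their algorithm is given the transitions. They observe that unknown transitions can be learned in $N\le SAH$ further episodes, where $N$ is the number of reachable triplets.

This additional cost is not governed by the minimum flow. An episode visits $H$ triplets, so $k:=\varphi^\star(\mathbf 1)$ can be as small as $N/H$, while the bound $N$ credits each episode with a single discovery. Other guarantees for unknown transitions also grow at least linearly in $H$ [3, 4]. Bounds logarithmic in the horizon are known for time-homogeneous MDPs [5, 6, 7], where a longer horizon adds no parameters. Here every stage brings new ones.

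The difficulty is to make discoveries at many stages of the same episode. An untried action may lead to a region from which the remaining untried actions cannot be reached. The actions that lead back out of that region may be untried as well, so the known part of the MDP can be much harder to navigate than the whole. We therefore ask: *does the minimum flow still control the number of episodes when the agent must discover the transitions?*

**Contributions.** We show that it does, up to a polynomial and a factor $\ln H$. Our algorithm, *pessimistic cut crossing* (PCC), tries every triplet within
$$k+\tfrac13k^3\ln H$$
episodes, without knowing $k$. To our knowledge, this is the first bound polynomial in $k$ and $\log H$ for all time-inhomogeneous deterministic MDPs. For noiseless rewards it determines the sample complexity of every instance up to a cube and a logarithm. For noisy rewards it replaces the additive term $N$ in [1].

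We also establish the limits of this result. The exponent of $k$ cannot be lowered to one, even with polylogarithmic slack. If the transition graph is acyclic but is not arranged in stages, $\exp(\Omega(\sqrt{k/\log k}))$ episodes can be necessary. With stochastic transitions, $\exp(\Omega(k))$ can be necessary. We do not determine the optimal exponent in the episodic deterministic case, which lies between $1.16$ and $3$.

## 2 Preliminaries

Following [1], we represent a deterministic MDP with horizon $H$ by a layered directed acyclic graph $G$. Its vertices are the reachable state-stage pairs, together with a *sink* at stage $H+1$. The initial state is the *source*, at stage 1. Each available action is an arc from some stage $h$ to stage $h+1$, and parallel arcs are allowed. Every vertex other than the sink has an outgoing arc. We write $\operatorname{st}(v)$ for the stage of $v$ and $N$ for the number of arcs.

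An episode is a source–sink path. Each arc yields a $\sigma^2$-sub-Gaussian reward with an unknown real mean. The case $\sigma=0$ corresponds to noiseless rewards.

**Learning problem.** The agent does not know $G$. At each vertex it sees the state, the stage and the available actions. It learns the endpoint of an arc only by playing it. An algorithm is $(\epsilon,\delta)$-PAC if, on every such MDP, it stops almost surely and returns a deterministic policy that is $\epsilon$-optimal with probability at least $1-\delta$. We denote its number of episodes by $\tau$.

The *known graph* $K$ is the union of the paths played so far. A known vertex is *open* if it has an untried action. Once an episode has been played, $K=G$ if and only if no vertex is open.

**Minimum flows.** For a demand $c\ge0$ on the arcs, $\varphi^\star(c)$ is the least value of a source–sink flow that is at least $c$ on every arc. For integer demands, the minimum is attained by an integer flow, that is, by a collection of paths [1, 14]. Throughout,
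$$k:=\varphi^\star(\mathbf 1)$$
is the least number of paths covering all arcs. Thus $N/H\le k\le N$.

For example, suppose that there are $S$ states and $A$ actions, and that every vertex can reach every vertex $D$ stages later. Treating the stages in each residue class modulo $D+1$ together gives $k\le SA(D+1)$, whatever the horizon. Our results need no such mixing assumption.

## 3 The Complexity of PAC RL with Unknown Transitions

The results of this section allow randomized algorithms and are proved in Appendix C.

**The minimum flow as a benchmark.** The following is a version of the lower bound of [1] that persists as the noise vanishes.

**Proposition 1.** *If $k\ge2$, an $(\epsilon,\delta)$-PAC algorithm plays each arc with probability at least $1-2\delta$. Consequently, $\mathbb E[\tau]\ge(1-2\delta)k$.*

With known transitions and noiseless rewards, $k$ episodes suffice. Unknown transitions cost polynomially more.

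**Theorem 1.** *Let $\delta\le1/4$ and let $k_0\ge4$ be a power of two. For every $(\epsilon,\delta)$-PAC algorithm, there is a deterministic episodic MDP with at most two actions per state, $k\le k_0$ and $H\le k_0^2$, on which*
$$\mathbb E[\tau]\ \ge\ \tfrac1{25}\,k_0^{\log_2(9/4)}\ \ge\ \tfrac1{25}\,k_0^{1.16}.$$

**On stages and determinism.** The minimum flow also makes sense in two larger models. In an *acyclic* deterministic MDP, $G$ is any directed acyclic graph with a source and a sink, and vertices carry no stage. In a *stochastic* episodic MDP, $k$ is the least number such that some policy visits each reachable triplet with probability at least $1/k$ [4].

**Theorem 2.** *Let $\delta\le1/4$ and let $k_0$ be large enough.*

*(a) Every $(\epsilon,\delta)$-PAC algorithm for acyclic deterministic MDPs has $\mathbb E[\tau]\ge\exp(\Omega(\sqrt{k_0/\log k_0}))$ on some instance with $k\le k_0$ and $\log N=O(k_0)$.*

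*(b) Every $(\epsilon,\delta)$-PAC algorithm for stochastic episodic MDPs has $\mathbb E[\tau]\ge\exp(\Omega(k_0))$ on some instance with $k\le k_0$ and $\log N=O(k_0)$.*

Neither model admits a bound polynomial in $k$ and $\log N$. Our algorithm must therefore use both the stages and the determinism.

## 4 Pessimistic Cut Crossing

PCC places capacities on the known graph so that its minimum cut stays below $k$ for as long as anything remains unexplored. It then plays episodes designed to increase that minimum cut.

**Labels and capacities.** Each known vertex has an integer *label* $\ell(v)$. A labeling is *valid* if:

- **(V1)** $\ell(v)\ge\operatorname{st}(v)$, with equality when $v$ is open or is the sink;
- **(V2)** $\ell(u)\le\ell(v)$ for every known arc from $u$ to $v$.

The label of $v$ certifies that no untried action at a stage below $\ell(v)$ can be reached from $v$. Every known vertex has a known path to the sink, so valid labels are at most $H+1$.

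A known arc is *rising* if the label strictly increases along it, and *flat* otherwise. Rising arcs have capacity 1, and flat arcs have infinite capacity. A *cut* is a set $U$ of known vertices containing the source but not the sink. Its capacity is the total capacity of the known arcs leaving it. We write $t$ for the minimum capacity of a cut.

A *packing* is a list of known source–sink paths in which no rising arc is used twice. By the max-flow min-cut theorem, a maximum packing has $t$ paths.

**Relabeling rule.** The *top* of a cut consists of its vertices of largest label. Whenever the top of a minimum cut contains no open vertex, PCC adds one to all labels in that top. We call the labeling *settled* when this rule no longer applies.

**Sampling rule.** Let $\omega\ge0$ be weights on the known arcs that vanish on flat arcs. PCC plans a path of small weight, assuming that each untried action has the worst possible outcome. Set $V(\text{sink})=0$ and, by backward induction on the stage, define
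$$E_h:=\max\{V(u):u\text{ known},\ \operatorname{st}(u)>h\},$$
$$V(v):=\min\Big(\{\omega(e)+V(u): e\text{ a known arc from }v\text{ to }u\}\ \cup\ \{E_{\operatorname{st}(v)}:v\text{ open}\}\Big).\tag{1}$$
At a known vertex, the agent follows a minimizer in (1). If the minimizer is $E_{\operatorname{st}(v)}$, it plays any untried action, and then arbitrary actions until it reaches a known vertex.

**Weights.** A *phase* is a maximal sequence of episodes planned with the same value of $t$. At the start of a phase, PCC fixes a maximum packing $P_1,\dots,P_t$. Let $R_i$ be the set of currently rising arcs of $P_i$. These sets are disjoint, and all other arcs get weight zero. We consider two choices, both of total weight $t$.

- *Counting weights.* A *candidate* is a tuple in $R_1\times\dots\times R_t$ such that every earlier episode of the phase played at least one of its arcs. The weight $\omega(e)$ is the fraction of candidates containing $e$.
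- *Product weights.* Let $n(e)$ be the number of earlier episodes of the phase that played $e$, and let $\eta=1/(t+1)$. For $e\in R_i$, set $\omega(e)=(1+\eta)^{n(e)}/X_i$, where $X_i=\sum_{e'\in R_i}(1+\eta)^{n(e')}$.

> **Algorithm 1: Pessimistic cut crossing (PCC)**
>
> 1. Play any episode, and label its vertices by their stages.
> 2. While some vertex is open:
>    - (a) Apply the relabeling rule until the labeling is settled.
>    - (b) If this is the first iteration or $t$ has increased, start a new phase.
>    - (c) Compute the weights and play one episode according to (1).
>    - (d) Label the newly discovered vertices by their stages.
> 3. Return $K$.

**Comparison with other exploration rules.** Maximum-coverage sampling [1] and optimistic exploration [3, 4] reward the agent for reaching under-sampled triplets. PCC gives no reward for novelty. It charges the agent for known bottlenecks, and an untried action is attractive because it is certain to bypass some of them.

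## 5 Theoretical Guarantees

**Theorem 3.** *On every deterministic episodic MDP, PCC returns $K=G$. With counting weights, it plays at most*
$$k+\tfrac13k^3\ln H$$
*episodes. With product weights, it plays at most $k+k^4\ln H$ episodes and runs in time polynomial in $N$.*

After PCC stops, any method for known transitions can be used.

**Corollary 1.** *Let $B=k+\frac13k^3\ln H$. Without prior knowledge of the transitions:*

1. *any integer demand $c$ can be met in $\varphi^\star(c)+B$ episodes;*
2. *for noiseless rewards, an exactly optimal policy can be found in $B$ episodes;*
3. *for $\sigma^2$-sub-Gaussian rewards, there is an $(\epsilon,\delta)$-PAC algorithm with $\tau\le B+\widetilde O(\varphi^\star(g))$ with probability at least $1-\delta$, where*
$$g(e)=2+\widetilde O\!\left(\frac{\sigma^2H^2\log(1/\delta)}{\max(\overline\Delta(e),\epsilon)^2}\right)$$
*and $\overline\Delta(e)$ is the optimal return minus the best return of a path through $e$.*

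For the first statement, play the paths of an integer minimum flow. For the second, PCC has already observed every reward. For the third, run EPRL, which is $(\epsilon,\delta)$-PAC with sample complexity $\widetilde O(\varphi^\star(g))$ when the transitions are known [1, Theorems 2 and 3].

**Remark 1.** For noiseless rewards, Proposition 1 and Corollary 1 place the complexity of every instance with $k\ge2$ between $(1-2\delta)k$ and $B$. For large noise, the reward-estimation term of [1] may dominate. We do not improve that term.

**Proof of Theorem 3.** We use four lemmas, proved in Appendix D. The first connects the capacities on $K$ to the unknown graph $G$.

**Lemma 1 (Minimum cut vs minimum flow).** *If the labeling is valid and some vertex is open, then $1\le t\le k-1$.*

The second shows that progress is never lost.

**Lemma 2 (Monotonicity).** *The labeling is always valid, and Step 2(a) terminates. After one relabeling or one episode, any previously maximum packing is still a packing, and none of its flat arcs has become rising. In particular, $t$ never decreases.*

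The third is the central step. In a settled labeling, every minimum cut contains an untried action that leaves the cut *wherever it leads*. So even the worst outcomes of the untried actions allow a packing of $t+1$ paths.

**Lemma 3 (Pessimistic planning).** *If the labeling is valid and settled, the known arcs played in an episode following (1) have total weight at most $\frac1{t+1}\sum_e\omega(e)$.*

With counting weights, each episode therefore eliminates at least a fraction $1/(t+1)$ of the candidates. There are initially at most $H^t$ candidates, and one survives for as long as the phase lasts.

**Lemma 4 (Phase duration).** *A phase with value $t$ has at most $1+t(t+1)\ln H$ episodes under counting weights, and at most $1+2t(t+1)^2\ln H$ under product weights.*

By Lemmas 1 and 2, there is at most one phase for each $t\in\{1,\dots,k-1\}$. Including the initial episode, counting weights give
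$$\tau\le1+\sum_{t=1}^{k-1}\big(1+t(t+1)\ln H\big)=k+\frac{k^3-k}{3}\ln H.$$
With product weights, each logarithmic term is multiplied by $2(t+1)\le2k$, which gives $\tau\le k+k^4\ln H$. When the algorithm stops, no vertex is open, so $K=G$. The running time is verified in Appendix D.5. ∎

## 6 Discussion

The minimum flow, introduced in [1] to measure navigation in a known deterministic MDP, also controls the cost of discovering that MDP. Two quantitative questions remain.

**The exponent.** Theorems 1 and 3 leave a gap between $\log_2(9/4)$ and $3$. Our polynomial-time algorithm has exponent $4$. PCC resets its weights in every phase, and sharing work between phases might reduce both upper bounds.

**Removing the logarithm.** Appendix A shows that a greedy rule needs at most $k^{O(\log k)}$ episodes, with no dependence on $H$. We do not know whether a bound can be both polynomial in $k$ and independent of $H$.

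# Appendix

## A Additional Related Work

**Coverage and graph exploration.** CovGame [4] meets a demand $c$ in an unknown stochastic MDP at the rate $\varphi^\star(c)$, up to logarithms and an additive learning cost polynomial in $S$, $A$, $H$ and the minimum flow for unit demands. Exploration of unknown directed graphs has been studied in terms of the *deficiency*, the number of arcs that must be added to make the graph Eulerian [8, 9, 10]. The deficiency can be of order $H$ even when $k=2$, as in a chain that alternates single and double arcs. Those results therefore do not imply Theorem 3.

**Techniques.** Our relabeling rule is reminiscent of push–relabel [15], although the labels here determine the capacities. The two weightings use the standard halving and multiplicative-weights arguments [16].

**Online chain partitions.** Order the arcs of $G$ by reachability. This poset has width at most $k$, and episodes are chains, so our problem resembles online chain partitioning [11]. When elements arrive in a linear extension, $\binom{k+1}2$ chains suffice [12]. Our scheme of growing a certificate one unit at a time was suggested by that result. There, however, all relations among the presented elements are known and any chain can be extended later. An episode must end before the next begins.

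One theorem from this area does apply. An *$m$-ladder* consists of chains $x_1<\dots<x_m$ and $y_1<\dots<y_m$, where $x_i<y_j$ exactly when $i\le j$, and no $y_i$ lies below any $x_j$. On posets of width $w$ with no induced $m$-ladder, First-Fit uses $w^{O(\log(wm))}$ chains [13].

Our poset has no induced ladder with $m>k+1$. Indeed, let $U$ be the set of vertices that reach the tail of $x_m$. For each $i<m$, a path from $x_i$ to $y_i$ leaves $U$ through some arc $e_i$. If $e_i=e_j$ with $i<j$, then $x_j<y_i$, a contradiction. Fact 1 below, applied to the complement of $U$, gives $m-1\le k$.

Now consider the rule that always moves to an earliest reachable open vertex and plays an untried action. Each episode removes a maximal chain of untried arcs. Such a sequence of chains is a First-Fit partition, so this rule needs at most $k^{O(\log k)}$ episodes.

## B Flows and Cuts

**Fact 1.** *If no arc of $G$ leaves a vertex set $Z$, then at most $k$ arcs enter $Z$.*

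Each path enters $Z$ at most once, and $k$ paths cover all arcs.

**Fact 2 (Max-flow min-cut [14]).** *Consider a directed acyclic graph with capacities in $\{1,\infty\}$. For an integer $r$, there are $r$ source–sink paths sharing no unit-capacity arc if and only if every cut has capacity at least $r$.*

**Fact 3.** *If a packing has $t$ paths and a cut $U$ has capacity $t$, then each path leaves $U$ exactly once and never re-enters it. The $t$ arcs so used are all the known arcs leaving $U$.*

Exactly $t$ known arcs leave $U$, and all are rising. Each path needs one of them, and no two paths can share one.

## C Lower Bounds

### C.1 Proof of Proposition 1

Let $e$ be an arc avoided by some source–sink path. Shift its reward by a large positive amount, so that every $\epsilon$-optimal policy uses $e$. Alternatively, shift it by a large negative amount, so that none does.

Until $e$ is played, the algorithm behaves identically in both modified MDPs and in the original. If it stops without playing $e$, its recommendation is wrong in one of the modified MDPs. This event therefore has probability at most $2\delta$.

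Since $k\ge2$, such an arc exists, so $\mathbb P(\tau\ge1)\ge1-2\delta$. This also proves the claim for arcs lying on every path. Finally, if $\mathbb E[\tau]$ is finite, the expected visit counts form a flow of value $\mathbb E[\tau]$ that is at least $1-2\delta$ on every arc. ∎

This proof also applies to acyclic MDPs.

### C.2 Proof of Theorem 1

A *gadget* is a random graph with an entrance and an exit, and a *pass* is a path between them. In all our constructions, vertex names describe positions in the recursion and reveal none of the random choices. Mean rewards are zero.

Equip a layered gadget with a probability measure $\mu$ on its vertices, which may depend on its random choices. For an integer $T$, call the gadget *$T$-hard* if every strategy satisfies
$$T\cdot\mathbb E[\mu(\text{visited vertices})]\le\mathbb E[\text{number of passes}].\tag{2}$$
By monotone convergence, it suffices to check strategies with a bounded number of passes. A path of two arcs, with $\mu$ concentrated on its middle vertex, is 1-hard.

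**Construction.** We apply recursively the two-by-two hard instance of online matching [17]. Take independent copies $L,M,A_0,A_1$ of a $T$-hard gadget. Place $L$ first, then $M$, and then $A_0$ and $A_1$ side by side with their exits identified. The new entrance is that of $L$.

Draw a vertex $x\sim\mu_L$ and an independent uniform bit $b$. Using paths of fresh vertices, connect:

- the exit of $L$ to the entrances of both $A_0$ and $A_1$;
- the vertex $x$ to the entrance of $M$;
- the exit of $M$ to the entrance of $A_{1-b}$.

Set
$$\theta=\Big\lfloor\frac{T-1}4\Big\rfloor,\qquad T'=2T+\theta,\qquad \mu'=\frac{(T+\theta)\mu_M+T\mu_{A_b}}{T'}.$$
The measures are always supported on vertices with a single action, so no vertex acquires more than two actions.

If each copy can be covered by $w$ paths, the new gadget can be covered by $2w+1$. Use $w$ paths through $L$ and $A_b$, another $w$ through $x$, $M$ and $A_{1-b}$, and one for the connection from $L$ to $A_{1-b}$. If each copy has length $d$, the new gadget has length $3d+2$.

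**The new gadget is $T'$-hard.** Fix a strategy, and let $p$ be its probability of visiting $x$. Call a pass *early* if it ends before $x$ has been visited, and let $n_0$ be the number of early passes. We first prove
$$\mathbb E[n_0]\ge p\,(T-1)/2.\tag{3}$$

Consider the run in which the connection from $x$ is absent. It agrees with the real run until $x$ is reached. Let $s$ be its number of passes, and let $F$ be the event that it visits $x$. On $F$, the first visit occurs in pass $n_0+1$. Outside $F$, we have $s=n_0$.

Stop this run after $\min(s,R)$ passes, where $R$ is independent and uniform on $\{1,\dots,T\}$. The result is a strategy for $L$. Given $L$, the vertex $x$ is independent of this run and has law $\mu_L$. Hence (2) gives
$$\mathbb E[(T-n_0)\mathbf 1_F]\ \le\ T\,\mathbb P(F,\ R\ge n_0+1)\ \le\ \mathbb E[\min(s,R)]\ \le\ \mathbb E[n_0\mathbf 1_{F^c}]+p\,\frac{T+1}2.$$
Rearranging proves (3).

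Let $n$ be the total number of passes in the real run. Let $n_M$ and $n_A$ count those through $M$ and $A_b$. The early passes are independent of $b$, so their expected contribution to $n_A$ is $\mathbb E[n_0]/2$. A pass through $M$ is not early and does not meet $A_b$. Therefore
$$\mathbb E[n]\ge\tfrac12\mathbb E[n_0]+\mathbb E[n_M]+\mathbb E[n_A].$$

Let $q_M$ and $q_A$ be the expected visited masses under $\mu_M$ and $\mu_{A_b}$. Each of these two copies is independent of the rest of the construction, which a strategy can simulate. Thus (2) gives $\mathbb E[n_M]\ge Tq_M$ and $\mathbb E[n_A]\ge Tq_A$. Also $p\ge q_M$, since $M$ is reachable only through $x$. Together with (3), this yields
$$\mathbb E[n]\ge(T+\theta)q_M+Tq_A,$$
which is (2) for $\mu'$ and $T'$.

**Conclusion.** We have $T'-\frac45\ge\frac94(T-\frac45)$. After $j=\log_2k_0-1$ steps, the gadget is $T_j$-hard with $T_j\ge\frac15(9/4)^j$. Its minimum flow is at most $2^{j+1}-1\le k_0$, and its length is $3^{j+1}-1\le k_0^2$.

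By Proposition 1, a PAC algorithm visits each vertex of each realization with probability at least $1/2$. Some realization therefore has
$$\mathbb E[\tau]\ge T_j/2\ge\tfrac2{45}k_0^{\log_2(9/4)}.\qquad∎$$

### C.3 Proof of Theorem 2(a)

Fix an integer $c\ge2$ and let $m=2^c$. We construct acyclic gadgets $G_j$, each with a distinguished *goal* vertex. Let $p_j$ be the largest probability with which a strategy visits the goal of $G_j$ within $2^j$ passes.

The gadget $G_0$ is a combination lock $v_0,\dots,v_c$. Each $v_i$ with $i<c$ has two actions in random order, leading to $v_{i+1}$ and to the exit. The goal $v_c$ leads to the exit. Thus $p_0=2^{-c}$, and $c+1$ paths cover $G_0$.

**Construction.** Take independent copies $C_0,C_1,\dots,C_m$ of $G_j$, and join the exit of each to the entrance of the next. The new exit is that of $C_m$, and the new goal is that of $C_0$.

The new entrance is the root of a complete binary tree with leaves $1,\dots,m$, numbered from left to right. Draw a uniform leaf $b$, and call the path from the root to $b$ the *spine*. For $i\ne b$, let $u_i$ be the highest vertex off the spine whose leftmost leaf is $i$. Add arcs:

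- from leaf $b$ to the entrance of $C_0$;
- from each leaf $i\ne b$ to the exit of $C_i$;
- for each $i\notin\{0,b\}$, from the goal of $C_i$ to $u_i$. We call these *return arcs*.

The graph is acyclic. To obtain a topological order, list the spine and then $C_0$. Next, for each $i\ge1$, list $C_i$ without its exit, then the off-spine vertices with leftmost leaf $i$ from top to bottom, and then the exit of $C_i$.

**Minimum flow.** If $w$ paths cover every realization of $G_j$, then $w$ paths cover the spine and all the copies. We cover the remaining arcs with $3c$ more paths, which we extend together.

First send one path to each of the $c$ off-spine children of spine vertices, where it waits. The others follow the spine and proceed through the copies. When they reach $C_i$ with $i\notin\{0,b\}$, one path is waiting at $u_i$. If $u_i$ has height $a\le c-1$, send $a+1$ paths through the return arc. The $a+2$ paths now at $u_i$ descend to leaf $i$, leaving one path to wait at each right child along the way. The last two rejoin the others at the exit of $C_i$.

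At any time, at most $c$ paths wait at children of the spine, and at most one per depth waits inside the current subtree. At least $c$ paths are therefore always available. It follows that $G_j$ has minimum flow at most $c+1+3cj$. Its number of arcs is $2^{O(c(j+1))}$.

**Hardness.** Define a *blank* graph as follows. Every leaf $i$ leads to the exit of $C_i$, and the goal of $C_i$ leads to the highest tree vertex whose leftmost leaf is $i$. The blank graph does not depend on $b$. It differs from the real graph only at leaf $b$ and at the goals of those $C_i$ for which $i$ is the leftmost leaf of a spine vertex. There are at most $c+1$ such copies.

Each pass enters each copy at most once. So one of these goals is visited in the first $2^j$ passes with probability at most $(c+1)p_j$. Otherwise, during these passes, the real run agrees with the blank run until it reaches $b$.

Leaf $b$ can only be reached by the initial descent of a pass. In the blank run, the first $2^j$ descents reach at most $2^j$ leaves, independently of $b$. Hence $b$ is reached in the first $2^j$ passes with probability at most $(c+1)p_j+2^{j-c}$.

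If $b$ is not reached in those passes, at most $2^j$ of the first $2^{j+1}$ passes enter $C_0$. Therefore
$$p_{j+1}\le(c+2)p_j+2^{j-c},$$
and by induction $p_j\le(c+3)^j2^{-c}$.

Take $j=\lfloor(c-2)/\log_2(c+3)\rfloor$, so that $p_j\le1/4$. A PAC algorithm visits the goal with probability at least $1/2$, so some realization has $\mathbb E[\tau]\ge2^j/4$. The largest $c$ with $c+1+3cj\le k_0$ gives $j=\Theta(\sqrt{k_0/\log k_0})$ and $\log N=O(k_0)$. ∎

### C.4 Proof of Theorem 2(b)

We use a slow birth–death chain in the style of RiverSwim [18]. Let $m=\lfloor k_0/4\rfloor$, $\gamma=2^{-m}$ and $H=1+3m/\gamma$. The states are $1,\dots,m$, and the initial state is uniform. A fixed initial state can be obtained by adding one stage.

At each state and stage, one of two actions is independently and uniformly declared *bad*. From $x<m$, the chain moves up by one with probability $2\gamma$. From $x>1$, it moves down by one with probability $5\gamma$ under the bad action and $\gamma$ under the other. Otherwise it stays in place. Playing the bad action with probability $1/4$ preserves the uniform distribution, so $k\le4m\le k_0$.

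Let $n=\lfloor1.1^m/400\rfloor$, and extend the algorithm arbitrarily if it stops before $n$ episodes. Condition on the history before one of the first $n$ episodes. Call a stage *exposed* if an earlier episode moved down at that stage, and let $D$ be the number of exposed stages.

The identities of the bad actions remain independent under the posterior. At an unexposed stage, each observation changes the posterior odds by a factor of at most $(1-3\gamma)/(1-7\gamma)$. Since $n\gamma\to0$, either action at such a stage is bad with probability at least $2/5$ for large $m$. The probability of moving down from $x>1$ is then at least $2.6\gamma$.

Let $x_h$ be the state at stage $h$ of the current episode, and put $Y_h=1.1^{x_h}$. Since $0.2-2.6/11\le-1/30$, at an unexposed stage we have
$$\mathbb E[Y_{h+1}]\le(1-\gamma/30)\,\mathbb E[Y_h]+\gamma.$$
The last term accounts for state 1. At an exposed stage, $\mathbb E[Y_{h+1}]\le(1+\gamma/5)\mathbb E[Y_h]$, so the same bound holds with an extra factor $1+\gamma$. If $D\le1/\gamma$, it follows that
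$$\mathbb E[Y_H]\le(1+\gamma)^D\big(1.1^me^{-m/10}+30\big)\le85.$$

By Markov's inequality, the first $n$ episodes contain more than $1/\gamma$ downward moves with probability at most $5\gamma^2Hn=o(1)$. So they visit state $m$ at stage $H$ with probability at most $85n/1.1^m+o(1)\le1/4$.

Every policy reaches this state with probability at least $(1-5\gamma)^H/m$. Giving a sufficiently large reward to either of its actions, as in Proposition 1, shows that a PAC algorithm must visit it with probability at least $1/2$. Hence $\mathbb E[\tau]\ge n/4$ for some realization. Finally, $\log N=O(m)$. ∎

## D Sample Complexity Bounds (Proofs of Section 5)

### D.1 Proof of Lemma 1

The first episode is a packing, so $t\ge1$. Let $v$ be open, let $h=\operatorname{st}(v)=\ell(v)$, and set
$$Z=\{u\in K:\ell(u)>h\}\ \cup\ \{u\in G:\operatorname{st}(u)>h\}.$$
By (V1), a known vertex belongs to $Z$ exactly when its label exceeds $h$. Thus $Z$ contains the sink but not $v$. By (V2), it does not contain the source.

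No arc of $G$ leaves $Z$. This is clear for arcs starting at a stage above $h$. Any other vertex of $Z$ is known and has a label larger than its stage, so it is not open. All its outgoing arcs are therefore known, and they end in $Z$ by (V2). By Fact 1, at most $k$ arcs enter $Z$.

The known arcs entering $Z$ are rising, and they are exactly the known arcs leaving the cut $K\setminus Z$. So there are at least $t$ of them. An untried action at $v$ is one more arc entering $Z$. Hence $t+1\le k$. ∎

### D.2 Proof of Lemma 2

The initial labeling is valid.

**Relabeling.** Let $U$ be a minimum cut whose top $Y$ has label $h$ and contains no open vertex. By Lemma 1, its capacity is finite, so no flat arc leaves $U$.

The set $Y$ contains neither the sink nor an open vertex, so raising its labels preserves (V1). A flat arc starting in $Y$ ends in $U$ at label $h$, and hence in $Y$. A rising arc starting in $Y$ ends at label at least $h+1$. Thus (V2) is preserved too.

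An arc can change from flat to rising only if it ends in $Y$ and starts at a vertex of label $h$ outside $Y$. That vertex is outside $U$, so the arc enters $U$. By Fact 3, no maximum packing uses it. This proves the claims about packings.

Each relabeling increases a label, and valid labels are at most $H+1$. So Step 2(a) terminates.

**Episodes.** An episode changes no existing label or capacity. A vertex that is open afterwards either was open before or is new, so (V1) holds. The tail of a new arc also was open or is new, so its label equals its stage. The head has label at least one larger, by (V1). Hence (V2) holds. ∎

### D.3 Proof of Lemma 3

We first show that the weight paid from a known vertex $v$ onwards is at most $V(v)$, by backward induction on the stage. If the agent plays a known arc, this follows from (1). Otherwise, it plays only new arcs until it reaches a known vertex $u$ with $\operatorname{st}(u)>\operatorname{st}(v)$. From there it pays at most $V(u)\le E_{\operatorname{st}(v)}=V(v)$.

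It remains to bound $V(\text{source})$. Form a graph $K^+$ from $K$ by adding, at each open vertex $v$, a virtual arc to a known vertex attaining the maximum in $E_{\operatorname{st}(v)}$. Give virtual arcs weight zero and infinite capacity. They increase the stage, so $K^+$ is acyclic. Equation (1) is the shortest-path recursion in $K^+$.

We claim that every cut $U$ has capacity at least $t+1$ in $K^+$. This is immediate unless $U$ is a minimum cut of $K$. In that case, since the labeling is settled, the top of $U$ contains an open vertex $v$. The endpoint $u$ of its virtual arc satisfies
$$\ell(u)\ \ge\ \operatorname{st}(u)\ >\ \operatorname{st}(v)\ =\ \ell(v)\ =\ \max_{v'\in U}\ell(v').$$
So the virtual arc leaves $U$, and $U$ has infinite capacity in $K^+$. This proves the claim.

By Fact 2, $K^+$ contains $t+1$ source–sink paths that share no rising arc. Only rising arcs carry weight, so the weights of these paths sum to at most $\sum_e\omega(e)$. The lightest of them gives
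$$V(\text{source})\le\frac1{t+1}\sum_e\omega(e).\qquad∎$$

### D.4 Proof of Lemma 4

The minimum capacity never decreases, so it equals $t$ at all times from the planning of the first episode of the phase to the planning of the last. By Lemma 2, the paths $P_1,\dots,P_t$ remain a maximum packing during that time, and each set $R_i$ can only shrink. Initially $|R_i|\le H$.

Whenever an episode of the phase is planned, a candidate exists. To see this, take a current minimum cut. By Fact 3, the arcs leaving it form a tuple in $R_1\times\dots\times R_t$. Every earlier episode is a known source–sink path, so it played one of these arcs. In particular, both weightings are well defined.

Suppose now that episode $n+1$ of the phase is about to be played.

**Counting weights.** The fraction of candidates met by an episode is at most the total weight of the arcs it plays. By Lemma 3, this is at most $t/(t+1)$. Candidates that the episode does not meet are eliminated, and no new candidates appear. Hence
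$$1\le H^t\Big(\frac t{t+1}\Big)^n\le H^te^{-n/(t+1)},$$
so $n\le t(t+1)\ln H$.

**Product weights.** Let $\Phi=\prod_iX_i$, which is initially at most $H^t$. If an episode plays arcs of total weight $a_i$ in $R_i$, then by Lemma 3 it multiplies $\Phi$ by
$$\prod_i(1+\eta a_i)\le\exp\Big(\eta\sum_ia_i\Big)\le\exp\big(\eta(1-\eta)\big).$$
Relabeling can only decrease $\Phi$.

On the other hand, a candidate $(e_1,\dots,e_t)$ satisfies $\sum_in(e_i)\ge n$. Thus
$$\Phi\ge(1+\eta)^n\ge\exp\big(n(\eta-\eta^2/2)\big).$$
Comparing the two bounds gives $n\eta^2/2\le t\ln H$, that is, $n\le2t(t+1)^2\ln H$. ∎

### D.5 Running time with product weights

There are at most $N+1$ vertices, and hence at most $(N+1)H$ relabelings in total.

To find an applicable relabeling, consider each $h\le H$. Let $W_h$ consist of all vertices of label above $h$ and all open vertices of label $h$. A cut has a top of label $h$ with no open vertex exactly when it avoids $W_h$ and contains a vertex of label $h$.

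If the source is not in $W_h$, merge $W_h$ into the sink. Minimum cuts are closed under union, and one maximum-flow computation finds the inclusion-wise largest minimum cut of the resulting network. A relabeling at label $h$ is possible exactly when this cut has capacity $t$ and contains a vertex of label $h$.

A maximum packing also takes one maximum-flow computation, and (1) takes $O(N)$ arithmetic operations. Since $k,H\le N$, both the number of episodes and the bit length of the weights are polynomial in $N$. ∎
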